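# A BORELL INEQUALITY FOR BOUNDED VC-TYPE EMPIRICAL PROCESSES, AND THE LAW OF THE ITERATED LOGARITHM IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the empirical process of independent, not necessarily identically distributed observations on a uniformly bounded class of Vapnik–Chervonenkis (VC) type. We show that the tail of its supremum is at most the largest tail of a single coordinate, once the level is raised by a universal multiple of the expected supremum plus a dimension term. The same shift works at every non-negative level. From this we obtain necessary and sufficient conditions for the bounded law of the iterated logarithm for weighted empirical processes on a VC class of sets, with arbitrary weights, integrable multipliers and any norming sequence increasing to infinity. When the normalized process tends to zero in probability and the normalized summands tend to zero almost surely, we find the exact upper limit. The criterion fails on every class of sets that is not VC.

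*Key words and phrases.* Weighted empirical process, law of the iterated logarithm, concentration inequality, VC class, Sudakov minoration.

## 0. Introduction

Marcus and Zinn [12] bounded the distribution of a weighted empirical process on half-lines by that of one real valued sum, the symmetrized sum of its envelopes. In this way they transferred laws of the iterated logarithm from real variables to processes without assuming identical distributions. As they point out, the envelope is too large to give a necessary condition. In this paper the process is compared with its own coordinates. This comparison can be reversed, so it leads to conditions that are both necessary and sufficient.

Throughout, $\{X_k\}$ are independent random variables with arbitrary distributions on a measurable space $\mathcal X$. Classes of functions or sets are countable and have measurable members, and $\|\cdot\|$ is the supremum norm over the class. We write $Lx=\max(1,\log x)$, and $K$ is a universal constant that may change from line to line.

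Let $M>0$ and $d\ge1$. A class $\mathcal F$ is *of type* $(M,d)$ if $|f|\le M$ for all $f\in\mathcal F$ and, for every finitely supported probability $\omega$ and every $0<\epsilon\le1$, the class can be partitioned into at most $(e/\epsilon)^d$ sets of $L^1(\omega)$-diameter at most $\epsilon M$. A class bounded by $M$ whose subgraphs have VC dimension at most $v$, $v\ge1$, is of type $(M,Kv)$ ([22], Theorem 2.6.7). Put

$$\mathcal S(f)=\sum_{k=1}^n\bigl(f(X_k)-Ef(X_k)\bigr),\qquad \Delta=E\|\mathcal S\|+M\,d\,Ld. \tag{0.1}$$

**THEOREM 0.1.** *Let $\mathcal F$ be of type $(M,d)$. For every function $t:\mathcal F\to[0,\infty)$,*

$$P\bigl(\mathcal S(f)>t(f)+K\Delta\text{ for some }f\in\mathcal F\bigr)\le\sup_{f\in\mathcal F}P\bigl(\mathcal S(f)>t(f)\bigr). \tag{0.2}$$

*The same holds with $|\mathcal S(f)|$ on both sides. In particular, for $t\ge K\Delta$,*

$$\sup_fP(|\mathcal S(f)|>t)\le P(\|\mathcal S\|>t)\le\sup_fP(|\mathcal S(f)|>t-K\Delta). \tag{0.3}$$

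For a centered Gaussian process and constant $t$, inequality (0.2), with the median of the supremum in place of $K\Delta$, is the theorem of Borell [4] and of Sudakov and Tsirelson [18]. Its usual substitute for empirical processes is Talagrand's inequality [21]; see Klein and Rio [7] for good constants in the non-i.i.d. case. That inequality needs no entropy assumption. However, it sees the coordinates only through their variances and the bound $M$, and these do not determine the tail of even one real sum. The bounds of [19] for i.i.d. samples and VC classes multiply an exponential estimate by a polynomial factor. In (0.2) the marginal probability itself appears, with factor one. No such inequality holds for general bounded classes (Remark 5.1).

Theorem 0.1 is derived from the following exponential inequality.

**THEOREM 0.2.** *Let $\mathcal F$ be of type $(M,d)$. Then*

$$E\sup_{f\in\mathcal F}\frac{e^{\mathcal S(f)}}{Ee^{\mathcal S(f)}}\le e^{K\Delta}. \tag{0.4}$$

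The Gaussian version is due to Vitale [23]. Augeri ([2], Proposition 2.4) proved the version for linear forms in symmetric signs. Neither needs a dimension term. For biased signs, Theorem 2.12 of [2] has the exact rate function, with a shift given by the unbiased Rademacher width and a factor polynomial in $n$. For general distributions the order $d\,Ld$ in (0.4) cannot be lowered (Remark 5.2).

We turn to weighted processes. Let $\mathcal C$ be a class of sets and $\psi$ any real function on $\mathcal C$. Let the pairs $(\eta_k,X_k)$ be independent, with $\eta_k$ real and integrable. Put

$$Z_k(C)=\psi(C)\bigl(\eta_kI_C(X_k)-E\eta_kI_C(X_k)\bigr),\qquad \mathcal S_n=\sum_{k=1}^nZ_k, \tag{0.5}$$

and assume that each $\|Z_k\|$ is finite a.s. Let $\{b_n\}$ be positive and non-decreasing, with $b_n\to\infty$. By the zero-one law,

$$\gamma=\limsup_{n\to\infty}\|\mathcal S_n\|/b_n$$

is a.s. a constant in $[0,\infty]$. For $c>1$ and $u,s>0$, let $U_{c,u}=\sum_{u/c<b_k\le u}Z_k$ and

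$$\lambda(c,s)=\inf\Bigl\{\lambda>0:\sum_{r\ge1}\sup_{C\in\mathcal C}P\bigl(|U_{c,sc^r}(C)|>\lambda sc^r\bigr)<\infty\Bigr\},\qquad \lambda(c)=\sup_{s>0}\lambda(c,s), \tag{0.6}$$

where $\inf\emptyset=\infty$. These numbers depend only on the distributions of real valued sums.

**THEOREM 0.3.** *Let $\mathcal C$ be a VC class. Then $\gamma<\infty$ if and only if*

$$\{\|\mathcal S_n\|/b_n\}\text{ is bounded in probability} \tag{0.7}$$

*and, for some $\lambda>0$,*

$$\sum_nP(\|Z_n\|>\lambda b_n)<\infty, \tag{0.8}$$

$$\sum_r\sup_{C\in\mathcal C}P\Bigl(\Bigl|\sum_{2^{r-1}<b_k\le2^r}Z_k(C)\Bigr|>\lambda2^r\Bigr)<\infty. \tag{0.9}$$

*If $\|\mathcal S_n\|/b_n\to0$ in probability and (0.8) holds for every $\lambda>0$, then*

$$\gamma=\lim_{c\to\infty}\lambda(c). \tag{0.10}$$

*Finally, $\gamma=0$ if and only if $\|\mathcal S_n\|/b_n\to0$ in probability and (0.8) and (0.9) hold for every $\lambda>0$.*

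The setting of [12] is the case of half-lines $[t,\infty)$ and non-decreasing $\psi$, where the supremum may be taken over countably many $t$. For real variables, necessary and sufficient conditions were given by Nagaev [14] and by Martikainen and Petrov [13], and our blocks are those of Nagaev and Volodin [15]. For i.i.d. processes see James [6], Alexander and Talagrand [1], Ledoux and Talagrand [8], and Einmahl and Li [5]. As in [8], a condition in probability remains part of the criterion. Sufficient conditions for non-identically distributed vectors are given in Chapters 7 and 8 of [9]. We know of no earlier characterization in the generality of Theorem 0.3.

The VC hypothesis cannot be weakened.

**THEOREM 0.4.** *Suppose that $\mathcal C$ is not a VC class. Then there are a weight $\psi$ with values in $\{0,1\}$, constants $\eta_k$ and $b_k$, and independent $X_k$ for which $\|\mathcal S_n\|/b_n\to0$ in probability, (0.8) holds for every $\lambda>0$, and $\lambda(c)=0$ for every $c>1$, but $\gamma=\infty$.*

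Section 1 contains the basic inequalities. The main ones are Lemma 1.1, a one-sided Sudakov minoration for arbitrary product measures, and Lemma 1.4, which treats non-negative processes by splitting the sample. Section 2 gives the necessary conditions and proves Theorem 0.4. The other three theorems are proved in Section 3. Section 4 has two applications, and Section 5 examines the dimension term.

## 1. Some inequalities for exponential moments

In Lemmas 1.1–1.4, $X_k$ has law $P_k$ with finite support $\Omega_k$, and the sets $\Omega_k$ are disjoint. Put $\Omega=\bigcup_{k\le n}\Omega_k$ and $\mu=\sum_kP_k$. A function $h$ on $\Omega$ is *centered* if $P_kh=0$ for every $k$. Write

$$S(h)=\sum_kh(X_k),\qquad \Lambda(h)=\log Ee^{S(h)}=\sum_k\log P_ke^h.$$

Thus $\Lambda(h)\ge0$ for centered $h$. For a finite class $\mathcal H$, let $\mathcal R_P(\mathcal H)=E\max_h|\sum_k\varepsilon_kh(X_k)|$, where the $\varepsilon_k$ are independent symmetric signs, independent of the sample.

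We recall some standard facts. If $\tau$ is 1-Lipschitz and $\tau(0)=0$, then

$$E\max_h|S(h)-\mu(h)|\le2\mathcal R_P(\mathcal H),\qquad \mathcal R_P(\tau\circ\mathcal H)\le2\mathcal R_P(\mathcal H). \tag{1.1}$$

For centered $\mathcal H$ we also have $\mathcal R_P(\mathcal H)\le2E\max_h|S(h)|$ ([9], Lemma 6.3 and Theorem 4.12). If $\mathcal H$ is centered and bounded by 2, Theorem 1.1(a) of [7] gives

$$\log E\exp\bigl(2\max_hS(h)\bigr)\le K\bigl(E\max_h|S(h)|+\max_h\mu(h^2)\bigr). \tag{1.2}$$

If $Y$ is a sum of independent centered variables bounded by $M$, and $\sigma^2=EY^2$, then

$$\sigma\le\max(M,2E|Y|). \tag{1.3}$$

Indeed, $\sigma^6\le(E|Y|)^2EY^4$ and $EY^4\le3\sigma^4+M^2\sigma^2$.

Finally, we use Talagrand's control by two points ([20], Theorem 3.1.1). Let $\mathcal A$ be a set in a product probability space. Let $N(x)$ be the minimum, over $x',x''\in\mathcal A$, of the number of $k$ with $x_k\notin\{x'_k,x''_k\}$. Then $E2^N\le P(\mathcal A)^{-2}$.

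**LEMMA 1.1.** *Let $\mathcal F$ be a finite class of centered functions bounded by $M$, and let $\pi$ be a probability on $\mathcal F$. There is a centered function $a$ with $|a|\le2M$ and*

$$\sum_f\pi(f)e^{-\Lambda(f-a)}\ge\exp\bigl(-E\max_fS(f)\bigr). \tag{1.4}$$

**PROOF.** We may assume that $\pi$ is strictly positive. Fix $k$ and a strictly positive probability $\rho$ on $\mathcal F$, and consider

$$\Phi(b)=\sum_f\rho(f)b_f+P_k\Bigl(\log\sum_f\rho(f)e^{f-b_f}\Bigr),\qquad b\in\mathbb R^{\mathcal F}.$$

Adding a constant to all the $b_f$ leaves $\Phi$ unchanged. When $\min b=0$ we have $\Phi(b)\ge(\min\rho)\max b+\log\min\rho-M$. Hence $\Phi$ has a minimizer $b$. Put $a_k=\log\sum_f\rho(f)e^{f-b_f}$ on $\Omega_k$, and shift $b$ so that $P_ka_k=0$. The oscillation of $a_k$ is at most $2M$, so $|a_k|\le2M$. The equation $\nabla\Phi(b)=0$ and the definition of $a_k$ give

$$b_f=\log P_ke^{f-a_k},\qquad \sum_f\rho(f)e^{f(x)-a_k(x)-b_f}=1\quad(x\in\Omega_k). \tag{1.5}$$

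Start with $\pi_0=\pi$. At step $k$ apply this construction to $\rho=\pi_{k-1}$, and set

$$\pi_k(f)=\pi_{k-1}(f)\exp\bigl(f(X_k)-a_k(X_k)-b_f\bigr).$$

By (1.5), $\pi_k$ is again a strictly positive probability. Let $a$ be the random function equal to $a_k$ on $\Omega_k$. Since $a_k$ is determined by $X_1,\dots,X_{k-1}$ and $P_ka_k=0$, we have $ES(a)=0$.

For each outcome, with $\Lambda$ evaluated at the resulting fixed function $a$,

$$\pi_n(f)=\pi(f)e^{S(f)-S(a)-\Lambda(f-a)}.$$

Therefore

$$\sum_f\pi(f)e^{-\Lambda(f-a)}=\sum_f\pi_n(f)e^{S(a)-S(f)}\ge\exp\bigl(S(a)-\max_fS(f)\bigr).$$

Choose an outcome at which the last exponent is at least its mean. ∎

Equations (1.5) are the matrix scaling equations of Sinkhorn [17], also known as the Schrödinger system of entropic transport. For other uses of entropic and Bayesian methods in lower bounds for suprema, see Liu [10] and Liu and Zadik [11].

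Let $\varphi(y)=\min(y^2,|y|)$.

**LEMMA 1.2.** *If $h$ is centered, then $\Lambda(32(h-1)^+)\le\Lambda(32h)$ and $\mu(\varphi(h))\le3\Lambda(32h)$.*

**PROOF.** It suffices to treat one variable $Y=h(X_k)$. Put $\ell=\log Ee^{32Y}$. Both $e^{32(y-1)^+}-1$ and $\varphi(y)$ are at most $e^{32y}-1-32y$. Taking expectations gives the first assertion, and also $E\varphi(Y)\le e^\ell-1$. This is at most $3\ell$ if $\ell\le1$. If $\ell>1$, the first assertion and Jensen's inequality give $E(Y-1)^+\le\ell/32$. Hence $E\varphi(Y)\le2EY^+\le2+\ell/16\le3\ell$. ∎

**LEMMA 1.3.** *Let $B\subset\Omega$ and $m\ge1$. Let $Q$ be a product of probabilities $Q_k$ on $\Omega_k$ with $Q_k\le mP_k$ off $B$. Then $\mathcal R_Q(\mathcal HI_{B^c})\le m\mathcal R_P(\mathcal H)$. If the members of $\mathcal H$ are non-negative, then also $E_Q\max_hS(hI_{B^c})\le mE\max_hS(h)$.*

**PROOF.** Discard the observations that lie in $B$. Under $Q$, keep each remaining observation independently with probability $1/m$. Under $P$, keep it with probability $Q_k(X_k)/(mP_k(X_k))$. The two thinned samples have the same law. By Jensen's inequality, the first thinning retains at least the fraction $1/m$ of either expected maximum. Deleting terms cannot increase a Rademacher average or a non-negative sum, so the second thinning increases neither. ∎

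The next lemma converts exponential moments of the coordinates of a non-negative process into an exponential moment of its maximum. Half of the sample is used to draw up a short list of candidates for the maximizer, and the other half tests them. This is a variant of the double sample argument of Vapnik and Chervonenkis.

**LEMMA 1.4.** *Let $\mathcal G$ be a finite class of non-negative functions of type $(M,d)$. Let $B\subset\Omega$ and $D\ge1$, and suppose that*

$$dM\le D,\qquad d\log\bigl(e(\mu(B)+D)\bigr)\le D, \tag{1.6}$$

$$E\max_gS(gI_{B^c})\le D,\qquad \max_g\Lambda(32g)\le D. \tag{1.7}$$

*Then $\log E\exp(2\max_gS(g))\le KD$.*

**PROOF.** Put $Z=\max_gS(g)$. We show that, for a universal $K_0\ge40$,

$$P(z\le Z<2z)\le24e^{-5z},\qquad z\ge K_0D. \tag{1.8}$$

Summing over $z=2^iK_0D$, $i\ge0$, then proves the lemma. Fix $z$ and let $A=\{k:\varepsilon_k=1\}$.

Given $A$, the event $\max_g\sum_{k\in A}(gI_{B^c})(X_k)\le2D$ has probability at least $1/2$. Apply control by two points to this event. We get a set $J_0\subset A$, determined by $A$ and $(X_k)_{k\in A}$, such that $E2^{|J_0|}\le4$ and $\sum_{k\in A\setminus J_0}(gI_{B^c})(X_k)\le4D$ for all $g$. Let $J=J_0\cup\{k\in A:X_k\in B\}$. Then

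$$\sum_{k\in A\setminus J}g(X_k)\le4D\qquad(g\in\mathcal G). \tag{1.9}$$

Put $m=2\mu(B)+16z$. Since $E2^{S(I_B)}\le e^{\mu(B)}$,

$$P(|J|>m)\le4\cdot2^{-8z}+e^{\mu(B)}2^{-2\mu(B)-8z}\le5e^{-5z}. \tag{1.10}$$

When $|J|\le m$, partition $\mathcal G$ into at most $(em)^d$ sets, within each of which $\sum_{k\in J}|g-g'|(X_k)\le M$. Form a list by choosing one member from each set. The list depends only on $A$ and $(X_k)_{k\in A}$. By (1.6) we have $d\le D$, and the length of the list is at most

$$\bigl(e(\mu(B)+D)\bigr)^d(16z/D)^d\le e^De^{dz/D}\le e^{2z}.$$

Condition on $A$ and $(X_k)_{k\in A}$, and use (1.7) and the fact that $g\ge0$. This gives

$$P\Bigl(|J|\le m\text{ and }\sum_{k\notin A}g(X_k)\ge z/4\text{ for some listed }g\Bigr)\le e^{2z+D-8z}\le e^{-5z}. \tag{1.11}$$

Now fix a sample with $z\le Z<2z$, and let $g^*$ attain the maximum $Z$. The vectors $y_g=((g^*-g)^+(X_k))_{k\le n}$ include the zero vector, and $0\le y_g(k)\le g^*(X_k)$. With $\omega=Z^{-1}\sum_kg^*(X_k)\delta_{X_k}$, it follows that

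$$|y_g-y_{g'}|_2^2\le Z\int|g-g'|\,d\omega.$$

So these vectors form a set of diameter at most $\sqrt{MZ}$ which, for $0<s\le1$, is covered by $(e/s^2)^d$ balls of radius $s\sqrt{MZ}$. Dudley's bound ([22], Corollary 2.2.8) gives

$$E_\varepsilon\max_g\Bigl|\sum_k\varepsilon_ky_g(k)\Bigr|\le K\sqrt{dMZ}\le K\sqrt{2Dz}\le z/32$$

if $K_0$ is large enough. By Markov's inequality and symmetry, with probability at least $1/4$ over the signs we have both

$$\max_g\Bigl|\sum_k\varepsilon_ky_g(k)\Bigr|\le z/8\qquad\text{and}\qquad\sum_{k\notin A}g^*(X_k)\ge z/2.$$

Suppose that this happens and that $|J|\le m$. Let $g$ be the listed representative of $g^*$. By (1.9), $\sum_{k\in A}y_g(k)\le M+4D\le z/8$. Hence $\sum_{k\notin A}y_g(k)\le z/4$, and so $\sum_{k\notin A}g(X_k)\ge z/4$. Thus $\frac14P(z\le Z<2z)$ is at most the sum of the probabilities in (1.10) and (1.11), which proves (1.8). ∎

The last lemma says that Chernoff's bound is exact up to a shift that does not depend on the level. The proof is Cramér's change of measure.

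**LEMMA 1.5.** *Let $Y$ be a finite sum of independent centered variables bounded by $\Gamma>0$, with $EY^2\le\Gamma^2$, and let $t\ge0$. Either $Y\le t+50\Gamma$ a.s., or there is $\theta\ge1/\Gamma$ such that*

$$Ee^{\theta Y}\le P(Y>t)\,e^{\theta(t+101\Gamma)}. \tag{1.12}$$

**PROOF.** Let $\ell(\theta)=\log Ee^{\theta Y}$. If the first alternative fails, there is $\theta>0$ with $\ell'(\theta)=t+50\Gamma$. Each summand has Laplace transform at least 1, so $\ell''(x)\le\Gamma^2e^{x\Gamma}$ for $x\ge0$. Integration gives $50\le e^{\theta\Gamma}-1$, whence $\theta\Gamma\ge1$.

Under the law with density $e^{\theta Y-\ell(\theta)}$ the summands are independent, and $Y$ has mean $t+50\Gamma$ and variance $s^2=\ell''(\theta)$. Let $p$ be the probability of $t<Y<t+100\Gamma$ under this law. If $s\le25\Gamma$, Chebyshev's inequality gives $p\ge3/4$. If $s>25\Gamma$, the Berry–Esseen inequality, whose constant is less than 1 by [3], gives

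$$p\ge\frac{100\Gamma}{s}\,\frac{e^{-2}}{\sqrt{2\pi}}-\frac{4\Gamma}{s}\ge\frac{\Gamma}{s}\ge e^{-\theta\Gamma/2}.$$

In both cases $p\ge e^{-\theta\Gamma}$. Since $P(Y>t)\ge p\,e^{\ell(\theta)-\theta(t+100\Gamma)}$, we obtain (1.12). ∎

## 2. Necessary conditions and the role of the VC property

In the setting of (0.5), define

$$\alpha=\inf\{a>0:P(\|\mathcal S_n\|>ab_n)\le1/200\text{ for all large }n\},$$

and let $\beta$ be the infimum of those $\lambda>0$ for which (0.8) holds.

**LEMMA 2.1.** *For any class $\mathcal C$ and any $c>1$,*

$$\alpha\le\gamma,\qquad \beta\le2\gamma,\qquad \lambda(c)\le(1+1/c)\gamma. \tag{2.1}$$

*If $\gamma<\infty$, then (0.7) holds.*

**PROOF.** The first inequality and the last assertion are immediate. By the triangle inequality, almost surely,

$$\limsup_n\frac{\|Z_n\|}{b_n}\le2\gamma,\qquad \limsup_r\frac{\|U_{c,sc^r}\|}{sc^r}\le(1+1/c)\gamma.$$

Each of these sequences has independent terms, so the second Borel–Cantelli lemma gives the other two inequalities. ∎

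**PROOF OF THEOREM 0.4.** Choose positive integers $m_r\to\infty$ with $\sum_rm_r^{-m_r}=\infty$, and put $N_r=2^rm_r$. Say that $C$ *splits* $A$ if $A$ meets both $C$ and its complement. We construct sets $A_r$ of $N_r+1$ points, points $o_r\in A_r$, and finite families $\mathcal C_r\subset\mathcal C$ with two properties:

(i) the traces of $\mathcal C_r$ on $A_r$ are exactly the $m_r$-point subsets of $A_r\setminus\{o_r\}$;

(ii) no member of $\mathcal C_r$ splits $A_j$ when $j\ne r$.

Let $\mathcal D_0=\mathcal C$. Suppose that $\mathcal D_{r-1}\subset\mathcal C$ is not VC and that none of its members splits any of $A_1,\dots,A_{r-1}$. Let $q=|\bigcup_{j<r}\mathcal C_j|$, and take a set $A$ of $2^{q+1}(N_r+1)$ points shattered by $\mathcal D_{r-1}$. A finite union of VC classes is VC. Hence there is a non-VC subclass $\mathcal D_r\subset\mathcal D_{r-1}$ whose members all have the same trace on $A$. This trace and the $q$ earlier sets divide $A$ into at most $2^{q+1}$ atoms. Choose $A_r$ inside one atom, and then choose $o_r$ and $\mathcal C_r\subset\mathcal D_{r-1}$ to satisfy (i). This completes the induction, and (ii) holds.

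Let $\psi$ be the indicator of $\bigcup_r\mathcal C_r$. Divide the indices $k$ into consecutive blocks of lengths $m_r$. In block $r$ put $b_k=2^r$ and $\eta_k=2^rm_r^{-1/2}$. Let $X_k=o_r$ with probability $1-1/m_r$, and let it otherwise be uniform on $A_r\setminus\{o_r\}$.

By (ii), for $k$ in block $r$ we have $Z_k(C)=0$ unless $C\in\mathcal C_r$. Thus $\|Z_k\|\le\eta_k=o(b_k)$ and $E\|Z_k\|\le2\eta_k/m_r$. It follows that (0.8) holds for every $\lambda>0$ and that $E\|\mathcal S_n\|=o(b_n)$.

Fix $C\in\mathcal C_r$. The expected number of observations of block $r$ in $C$ is $2^{-r}$. If there are none, the block sum at $C$ has absolute value at most 1. No other block contributes at $C$. Consequently $\sup_CP(|U_{c,u}(C)|>1)\le c/u$, and $\lambda(c)=0$.

On the other hand, with probability $m_r^{-m_r}$ no observation of block $r$ equals $o_r$. By (i), some $C\in\mathcal C_r$ then contains them all, and the block sum at that $C$ is at least $2^{r-1}\sqrt{m_r}$. Almost surely this happens infinitely often, so $\gamma=\infty$. ∎

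## 3. Proofs of Theorems 0.1, 0.2 and 0.3

**PROOF OF THEOREM 0.2.** By monotone convergence we may take $\mathcal F$ finite. We may then replace each $X_k$ by a finitely valued function of $X_k$ with values in $\mathcal X$, changing every $f(X_k)$ by an arbitrarily small amount. So we assume that the $X_k$ have finite supports.

Replace $X_k$ by $(k,X_k)$, and $f$ by $(k,x)\mapsto f(x)-Ef(X_k)$. The new class is of type $(2M,d)$. To see this, note that the $L^1(\omega)$-distance of two new functions is at most the $L^1(\omega_1+\omega_2)$-distance of the old ones, where $\omega_1$ is the $x$-marginal of $\omega$ and $\omega_2$ is the mixture of the laws of the $X_k$ by its $k$-marginal. After renaming $M$, we are in the setting of Section 1 with $\mathcal F$ centered. By (1.3), $\mu(f^2)\le4\Delta^2$ for all $f$.

For $\mathcal F'\subset\mathcal F$ put

$$W(\mathcal F')=E\max_{f\in\mathcal F'}e^{S(f)-\Lambda(f)}.$$

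If $\Delta\le1$, then $M\le1$, and $W(\mathcal F)\le e^{K\Delta}$ follows from (1.2) and $\Lambda(f)\ge0$. Assume from now on that $\Delta>1$. We record that

$$dM\le\Delta,\qquad d\le3\Delta,\qquad d\log\Delta\le d\log d+\Delta\le4\Delta\qquad\text{if }M>1/3. \tag{3.1}$$

*Step 1: a common center.* Let $f^*$ maximize $S(f)-\Lambda(f)$, with ties broken in a fixed order. Set

$$\pi(f)=E\bigl[e^{S(f)-\Lambda(f)};\,f^*=f\bigr]\big/W(\mathcal F).$$

This is the law of $f^*$ under Shtarkov's normalized maximum likelihood distribution [16]. For every subclass $\mathcal F'$,

$$\pi(\mathcal F')\,W(\mathcal F)\le W(\mathcal F'). \tag{3.2}$$

Lemma 1.1, applied to $32\mathcal F$, gives a centered $a$ with $|a|\le2M$ and $\sum_f\pi(f)e^{-\Lambda(32(f-a))}\ge e^{-32\Delta}$. Let

$$\mathcal F_1=\{f\in\mathcal F:\Lambda(32(f-a))\le33\Delta\}.$$

Then $\pi(\mathcal F_1)\ge e^{-32\Delta}-e^{-33\Delta}\ge e^{-33\Delta}$. By Lemma 1.2,

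$$\Lambda\bigl(32(f-a-1)^+\bigr)\le33\Delta,\qquad \mu(\varphi(f-a))\le99\Delta\qquad(f\in\mathcal F_1). \tag{3.3}$$

Fix $f_1\in\mathcal F_1$. Write $f-a=(f-f_1)+(f_1-a)$, and split $f_1-a$ according to whether its absolute value exceeds 1. This gives

$$\mathcal R_P(\mathcal F_1-a)\le4\Delta+\sqrt{99\Delta}+99\Delta\le K\Delta. \tag{3.4}$$

*Step 2: the set where the center is large.* Let $B_0=\{|a|>1\}$. Let $B$ be the union of $B_0$ and all those $\Omega_k$ for which $P_k(B_0)>1/2$. Then

$$\mu(B)\le2\mu(B_0)\le8\mu(f_1^2)+8\mu(\varphi(f_1-a))\le K\Delta^2. \tag{3.5}$$

We claim that there are $\mathcal F_2\subset\mathcal F_1$ and $f_0\in\mathcal F_2$ such that

$$\pi(\mathcal F_2)\ge e^{-K\Delta},\qquad \mu(|f-f_0|I_B)\le e^{-68M}\quad(f\in\mathcal F_2). \tag{3.6}$$

If $B$ is empty, take $\mathcal F_2=\mathcal F_1$. Otherwise $M>1/2$. In that case partition $\mathcal F_1$, using the normalized restriction of $\mu$ to $B$ and $\epsilon=\min\{1,e^{-68M}/(M\mu(B))\}$. By (3.1) and (3.5) there are at most $(e/\epsilon)^d\le e^{K\Delta}$ parts. A part of largest $\pi$-measure satisfies (3.6).

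By (3.2), it remains to show that $W(\mathcal F_2)\le e^{K\Delta}$.

*Step 3: a change of measure.* Let $u=f_0I_B+aI_{B^c}$. Define $dQ_k=e^u\,dP_k/P_ke^u$, and put $Q=\bigotimes_kQ_k$ and $\nu=\sum_kQ_k$. Since $|u|\le2M$, we have $Q_k\le e^{4M}P_k$. If $\Omega_k\not\subset B$, then $P_k(B)\le1/2$, and $|u|\le1$ off $B$, so $P_ke^u\ge1/(2e)$. Hence

$$Q_k\le2e^2P_k\le15P_k\quad\text{off }B. \tag{3.7}$$

Put $h_f=f-u$. Jensen's inequality gives $\Lambda(f)\ge\Lambda(u)+\nu(h_f)$, and therefore

$$W(\mathcal F_2)\le E_Q\exp\max_{f\in\mathcal F_2}\bigl(S(h_f)-\nu(h_f)\bigr). \tag{3.8}$$

Let $\tau(y)=\max(-1,\min(y,1))$, and for $f\in\mathcal F_2$ define

$$w_f=\tau(f-a)I_{B^c},\qquad g_f=(f-a-1)^+I_{B^c}+|f-f_0|I_B.$$

Then $h_f\le w_f+g_f$. Since $|y-\tau(y)|\le\varphi(y)$, we get $\nu(|h_f-w_f|)\le K\Delta$ from (3.3), (3.6) and the bounds on $Q_k$. Thus

$$S(h_f)-\nu(h_f)\le\bigl(S(w_f)-\nu(w_f)\bigr)+S(g_f)+K\Delta. \tag{3.9}$$

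*Step 4: the two parts.* All maxima are now over $\mathcal F_2$. By (1.1), Lemma 1.3 and (3.4), $E_Q\max|S(w_f)-\nu(w_f)|\le K\Delta$. Also $\nu(w_f^2)\le15\mu(\varphi(f-a))\le K\Delta$. So (1.2), applied under $Q$, gives

$$\log E_Q\exp\bigl(2\max(S(w_f)-\nu(w_f))\bigr)\le K\Delta. \tag{3.10}$$

We next prove that

$$\log E_Q\exp\bigl(2\max S(g_f)\bigr)\le K\Delta. \tag{3.11}$$

If $M\le1/3$, then $B$ is empty and every $g_f$ vanishes. Suppose that $M>1/3$. Since $0\le g_f\le3M$ and $|g_f-g_{f'}|\le|f-f'|$, the class $\{g_f\}$ is of type $(3M,d)$. We check the hypotheses of Lemma 1.4 under $Q$, with $D=K_1\Delta$.

By Lemma 1.3, (1.1), (3.3) and (3.4),

$$E_Q\max S(g_fI_{B^c})\le15\bigl(99\Delta+4\mathcal R_P(\mathcal F_1-a)\bigr)\le K\Delta.$$

On $B$ we have $e^{32g_f}-1\le32e^{64M}|f-f_0|$. Hence $Q_ke^{32g_f}\le1+15x_k+y_k$, where

$$x_k=P_ke^{32(f-a-1)^+}-1,\qquad y_k=32e^{68M}P_k(|f-f_0|I_B).$$

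Since $\log(1+15x+y)\le15\log(1+x)+y$ for $x,y\ge0$, (3.3) and (3.6) give

$$\log E_Qe^{32S(g_f)}\le15\cdot33\Delta+32\le K\Delta.$$

Finally, $\nu(B)\le Ke^{4M}\Delta^2$, so for $K_1\ge1$ we get from (3.1)

$$d\log\bigl(e(\nu(B)+K_1\Delta)\bigr)\le(K+3\log K_1)\Delta.$$

Thus (1.6) and (1.7) hold for a large universal $K_1$, and (3.11) follows.

The Cauchy–Schwarz inequality and (3.8)–(3.11) now give $W(\mathcal F_2)\le e^{K\Delta}$. ∎

**PROOF OF THEOREM 0.1.** Let $\delta$ be the right side of (0.2), and put $\Gamma=2\Delta$. By (1.3), Lemma 1.5 applies to each $\mathcal S(f)$ with $t=t(f)$. The functions that satisfy its first alternative may be discarded. For each remaining $f$, choose $\theta_f\ge1/\Gamma$ with

$$Ee^{\theta_f\mathcal S(f)}\le\delta\,e^{\theta_f(t(f)+101\Gamma)}. \tag{3.12}$$

The class $\{sf:0\le s\le1,\ f\in\mathcal F\}$ satisfies the definition of type $(M,4d)$, because $\lceil2/\epsilon\rceil(2e/\epsilon)^d\le(e/\epsilon)^{4d}$. For $j\ge0$, let $\mathcal F^{(j)}$ consist of those $f$ with $2^j\le\theta_f\Gamma<2^{j+1}$. The class $\{\theta_ff:f\in\mathcal F^{(j)}\}$ is of type $(2^{j+1}M/\Gamma,4d)$, and its expected supremum is at most $2^{j+1}E\|\mathcal S\|/\Gamma$. Theorem 0.2 therefore gives

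$$E\sup_{f\in\mathcal F^{(j)}}\frac{e^{\theta_f\mathcal S(f)}}{Ee^{\theta_f\mathcal S(f)}}\le\exp(K_22^j)$$

with $K_2$ universal.

If $\mathcal S(f)>t(f)+(102+K_2)\Gamma$ for some $f\in\mathcal F^{(j)}$, then by (3.12) this supremum exceeds $\delta^{-1}\exp((1+K_2)2^j)$. By Markov's inequality that event has probability at most $\delta e^{-2^j}$. Since $\sum_{j\ge0}e^{-2^j}<1$, (0.2) follows.

For absolute values, apply (0.2) to $\mathcal F\cup(-\mathcal F)$, which is of type $(M,2d)$. Give each $g$ in this class the smallest threshold $t(f)$ with $f\in\mathcal F$ and $f=\pm g$. ∎

To prove Theorem 0.3 we need a form of Theorem 0.1 for unbounded summands. It plays the part that Lemma 1.7 plays in [12].

**LEMMA 3.1.** *Let $\mathcal C$ have VC dimension at most $v$, where $v\ge1$. Let $U=\sum_{k\in I}Z_k$ with $I$ finite, let $a,M>0$, and put $p=\sum_{k\in I}P(\|Z_k\|>M)$. If $p+P(\|U\|>a)\le1/48$, then for all $t\ge0$*

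$$P\bigl(\|U\|>t+K(a+Mv\,Lv)\bigr)\le\sup_CP(|U(C)|>t)+2p. \tag{3.13}$$

**PROOF.** Condition each pair $(\eta_k,X_k)$, $k\in I$, on $\|Z_k\|\le M$. Call the resulting independent pairs $\xi_k$, and let $\tilde U$ be the corresponding sum, formed with the original centering constants. The laws of $U$ and $\tilde U$ differ by at most $p$ on every event. In particular $P(\|\tilde U\|>a)\le1/48$.

Let $m(C)=E\tilde U(C)$, and let $\tilde U'$ be an independent copy of $\tilde U$. For a sum $V$ of independent symmetric terms $V_k$, Hoffmann-Jørgensen's inequality ([9], Proposition 6.8) gives $E\|V\|\le6E\max_k\|V_k\|+6t_0$ whenever $P(\|V\|>t_0)\le1/24$. Hence

$$E\|\tilde U-m\|\le E\|\tilde U-\tilde U'\|\le12(a+M),\qquad \|m\|\le a+24(a+M). \tag{3.14}$$

The second bound holds because the events $\|\tilde U\|\le a$ and $\|\tilde U-m\|\le24(a+M)$ must intersect.

For $y=(\eta,x)$ and $y'=(\eta',x')$, put

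$$f_C(y,y')=\psi(C)\bigl(\eta I_C(x)-\eta'I_C(x')\bigr).$$

The subgraphs of these functions have VC dimension at most $Kv$. Indeed, take $N\ge v$ points $(y_i,y_i',s_i)$. By Sauer's lemma, $\mathcal C$ has at most $(2eN/v)^v$ traces on the points $x_i,x'_i$. For each trace, varying the real number $\psi(C)$ produces at most $2N+1$ patterns. Shattering therefore requires $2^N\le(2N+1)(2eN/v)^v$, which forces $N\le Kv$. So on the set where $\sup_C|f_C|\le2M$, the class $\{f_C\}$ is of type $(2M,Kv)$.

Fix a value $y_k$ of $(\eta_k,X_k)$ at which $\|Z_k\|\le M$. The variables $(\xi_k,y_k)$ lie in the set just described, and their centered empirical process on $\{f_C\}$ is $\tilde U-m$. Theorem 0.1 with threshold $t+\|m\|$, together with (3.14), gives

$$P\bigl(\|\tilde U\|>t+K(a+Mv\,Lv)\bigr)\le\sup_CP\bigl(|\tilde U(C)-m(C)|>t+\|m\|\bigr)\le\sup_CP(|\tilde U(C)|>t).$$

Returning to $U$ costs at most $p$ on each side. ∎

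**PROOF OF THEOREM 0.3.** Necessity, both for $\gamma<\infty$ and for $\gamma=0$, follows from Lemma 2.1. For the converse, suppose that $\alpha$, $\beta$ and $\lambda(c,s)$ are finite, and choose $a>\alpha$, $\beta'>\beta$ and $\lambda>\lambda(c,s)$. Put

$$u_r=sc^r,\qquad I_r=\{k:u_{r-1}<b_k\le u_r\},\qquad U_r=\sum_{k\in I_r}Z_k.$$

Let $U_r^*$ be the largest norm of an initial partial sum of $U_r$, with $U_r^*=0$ if $I_r$ is empty. The numbers $p_r=\sum_{k\in I_r}P(\|Z_k\|>\beta'u_r)$ are summable.

For large $r$ we have $P(\|\mathcal S_n\|>au_r)\le1/200$ for every $n$ with $b_n\le u_r$. So the norm of any sum of consecutive terms from $I_r$ exceeds $2au_r$ with probability at most $1/100$. Ottaviani's inequality then gives $P(U_r^*>x+2au_r)\le2P(\|U_r\|>x)$ for $x\ge0$. Apply Lemma 3.1 with $2au_r$ and $\beta'u_r$ in place of $a$ and $M$. For large $r$ we obtain

$$P\bigl(U_r^*>(\lambda+K(a+\beta'v\,Lv))u_r\bigr)\le2\sup_CP(|U_r(C)|>\lambda u_r)+4p_r.$$

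The right side is summable. Put $\kappa=K(\alpha+\beta v\,Lv)$. The Borel–Cantelli lemma gives $\limsup_rU_r^*/u_r\le\lambda(c,s)+\kappa$ a.s. Summing a geometric series,

$$\limsup_{r\to\infty}\frac1{u_r}\max_{b_n\le u_r}\|\mathcal S_n\|\le\frac{\lambda(c,s)+\kappa}{1-1/c}\quad\text{a.s.} \tag{3.15}$$

With $c=2$ and $s=1$ this gives $\gamma\le4(\lambda(2,1)+\kappa)$. That proves sufficiency, both for $\gamma<\infty$ and for $\gamma=0$.

Now use (3.15) with $s=c^{j/N}$ for $j=1,\dots,N$. For large $n$, one of the resulting levels lies in $[b_n,c^{1/N}b_n]$. Letting $N\to\infty$ and using (2.1), we get

$$\frac{\lambda(c)}{1+1/c}\le\gamma\le\frac{\lambda(c)+K(\alpha+\beta v\,Lv)}{1-1/c}. \tag{3.16}$$

If $\lambda(c)=\infty$, this holds by (2.1) alone. Under the hypotheses of (0.10) we have $\alpha=\beta=0$, and we let $c\to\infty$. ∎

## 4. Applications

The first application turns pointwise confidence bounds into simultaneous ones. The widening is the same at every confidence level.

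**COROLLARY 4.1.** *Let $\mathcal F$ be of type $(M,d)$ and let $0<\delta<1$. Let $q_\delta(f)$ be the least $t\ge0$ with $P(|\mathcal S(f)|>t)\le\delta$. With probability at least $1-\delta$,*

$$|\mathcal S(f)|\le q_\delta(f)+K\Delta\quad\text{for all }f\in\mathcal F.$$

*Moreover, for $\theta>0$ and $p\ge1$,*

$$Ee^{\theta\sup_f\mathcal S(f)}\le e^{K\theta\Delta}\sup_fEe^{\theta\mathcal S(f)},\qquad (E\|\mathcal S\|^p)^{1/p}\le2^{1/p}\sup_f\bigl(E|\mathcal S(f)|^{2p}\bigr)^{1/(2p)}+K\Delta.$$

**PROOF.** The first assertion is Theorem 0.1, and the second is Theorem 0.2 for $\theta\mathcal F$. If $w$ denotes the last supremum, then $P(\|\mathcal S\|>t+K\Delta)\le\min\{1,(w/t)^{2p}\}$ for $t>0$. Integration gives the third assertion. ∎

For bounded summands, the upper limit can be computed from the Laplace transforms of the individual real variables $Z_k(C)$, in the spirit of Nagaev's criterion [14].

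**COROLLARY 4.2.** *Let $\mathcal C$ be a VC class. Suppose that $\|\mathcal S_n\|/b_n\to0$ in probability and that $\|Z_n\|\le\delta_nb_n$ a.s. for constants $\delta_n\to0$. Then (0.10) remains true when each probability $P(|U_{c,u}(C)|>\lambda u)$ in (0.6) is replaced by*

$$H_{c,u}(C,\lambda)=\max_\pm\ \inf_{\theta>0}\ e^{-\theta\lambda u}\prod_{u/c<b_k\le u}Ee^{\pm\theta Z_k(C)}.$$

**PROOF.** Fix $c$. For $U=U_{c,u}$ and large $u$, we can use (3.14) with $p=0$, $M=o(u)$ and $a=o(u)$. Hence $E\|U_{c,u}\|=o(u)$. By (1.3), Lemma 1.5 applies to $\pm U_{c,u}(C)$ with $\Gamma=o(u)$, uniformly in $C$. So for $\lambda'>\lambda>0$, all large $u$ and all $C$,

$$H_{c,u}(C,\lambda')\le P(|U_{c,u}(C)|>\lambda u)\le2H_{c,u}(C,\lambda).$$

The replacement therefore leaves $\lambda(c,s)$ unchanged. ∎

## 5. More on the dimension term

**REMARK 5.1.** A term of order $Md$ is needed in Theorem 0.1, even for i.i.d. observations. Take $m$ observations. Let each equal $o$ with probability $1-1/m$, and let it otherwise be uniform on a set $A$ of $N>m^{m+1}$ other points. The indicators of the $m$-point subsets of $A$ form a class of type $(1,Km)$. As in Section 2, $E\|\mathcal S\|\le2$ and

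$$\sup_fP(\mathcal S(f)>0)\le m/N<m^{-m}\le P\bigl(\sup_f\mathcal S(f)>m-1\bigr).$$

So the shift in (0.2) must exceed $m-1$. We have not determined whether the further factor $Ld$ is needed in (0.2).

**REMARK 5.2.** In Theorem 0.2 the factor $Ld$ is needed. Fix $0<p<1/4$ and put $M_0=\log((1-p)/p)$. For a large perfect square $q$, arrange $q^2$ independent variables in $q^{3/2}$ labelled groups of size $m=\sqrt q$. Each variable $x$ takes the values $\pm1$ with probability $p/2$ each, and is zero otherwise. For a set $T$ of $q$ groups, let

$$f_T=M_0|x|+axI_{[\text{the group belongs to }T]},\qquad a=c_0\sqrt{(\log q)/m},$$

where $c_0$ is a universal constant specified below. For large $q$ this class is of type $(M_0+1,Kq)$. Let $G_j$ be the sum of the variables in group $j$. By Bernstein's inequality, for large $q$,

$$E\|\mathcal S\|\le M_0q+aqE\max_j|G_j|\le K\sqrt p\,q\log q.$$

Let $Q$ be the law obtained by tilting each variable by $e^{M_0|x|}$. Under $Q$, each $G_j$ is distributed as half the sum of $2m$ independent signs. The expected maximum of $\sqrt q$ independent such sums is at least $c_0\sqrt{m\log q}$ for a universal $c_0>0$. Also $\log E_Qe^{ax}\le a^2/4$. Divide the groups into $q$ batches of $\sqrt q$ groups, and form $T$ by taking the group with the largest sum from each batch. By Jensen's inequality under $Q$, the logarithm of the left side of (0.4) is at least

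$$q\bigl(ac_0\sqrt{m\log q}-ma^2/4\bigr)=\tfrac34c_0^2\,q\log q.$$

Since $p$ may be arbitrarily small, $d\,Ld$ cannot be replaced in (0.4) by a function that is $o(d\log d)$, whatever constant multiplies $E\|\mathcal S\|$.
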